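\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\acro}[1]{\textsc{#1}}

\title{Unknown, but not unmanageable: Implementing norms among anonymous rebels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A norm for an anonymous game structure is verified by assuming that a given coalition complies. We show that the designer need not know who complies. Suppose that up to $t$ of the $n$ agents are fixed but unknown rebels, that the norm uses at most $r$ sets of permitted actions per state, and that the designer sees only how many agents take each action. By redistributing the permitted sets, the designer can reproduce the intended behaviour in all but $O(r^3\log^5 n)$ steps of an infinite play, whatever the number of states. This takes no additional complying agents if the permitted sets are pairwise nested or disjoint, and $r-1$ additional ones otherwise. When $t\le n/2$, a randomized polynomial-time procedure fails in $O(r\log(2t)\log(rt))$ steps in expectation. For large $t$ and $2\le r\le t^{1/8}$, this is optimal up to a constant factor.
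\end{abstract}

\section{Introduction}

Normative systems, or social laws, coordinate a multi-agent system by forbidding some actions to some agents \cite{ST}. Their effects can be verified in strategic logics such as \acro{atl} \cite{AHK}. Pedersen, Dyrkolbotn and Ka\'zmierczak \cite{PDK} showed how to do this for large populations. They consider \emph{anonymous} game structures, in which a transition depends only on how many agents choose each action \cite{PDKP}. For a fixed number of actions, they decide in polynomial time what a norm achieves when a coalition $A$ complies with it and everyone else is free to rebel.

Although the structure is anonymous, the norm is not. It divides labour among named agents, and so its effect depends on who belongs to $A$. This is what makes such norms expressive, but it also makes them hard to use. A designer may know that four agents in five are reliable without knowing which four, and anonymous observations do not say who has disobeyed.

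One response is to ask for a norm that works for every large enough complying coalition. This is the notion of \emph{robustness} of {\AA}gotnes, van der Hoek and Wooldridge \cite{AHW}. It calls for redundancy, and in simple examples it halves the number of rebels that can be tolerated. Another response is to let the norm change during play. \emph{Dynamic} norms and their synthesis have been studied in \cite{HRCS,ADLP,ALP}. To our knowledge, that work does not bound how often a dynamic norm must fail when the complying coalition is hidden.

In this paper we show that, on anonymous structures, knowing \emph{how many} agents comply is almost as good as knowing \emph{which}. Take any norm and any coalition $A$. Let $r$ be the largest number of different permitted sets that members of $A$ hold at one state. Suppose that a fixed but unknown set of $|A|$ agents complies, with $r-1$ more unless the permitted sets at each state are pairwise nested or disjoint. The remaining $t$ agents are rebels. The designer observes the action counts and may redistribute the permitted sets at each step. Call a step a \emph{breach} if its counts would have been impossible with $A$ complying. We prove three bounds on the total number of breaches in an infinite play.
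\begin{itemize}
\item If $t\le n/2$, a randomized polynomial-time designer incurs $O(r\log(2t)\log(rt))$ breaches in expectation (Theorem~\ref{thm:rand}).
\item For every $t<n$, a deterministic designer incurs $O(r^3\log^4 n\log(2t))$ breaches against every set of rebels (Theorem~\ref{thm:det}). We make no claim about its running time.
\item For large $t\le n/2$ and $2\le r\le t^{1/8}$, some norms force $\Omega(r\log^2t)$ expected breaches on every designer (Theorem~\ref{thm:lower}).
\end{itemize}
In this last range, the worst-case price of not knowing the rebels is therefore $\Theta(r\log^2 t)$ breaches. It does not depend on the number of states, the size of the population or the length of the play.

Misbehaving participants are often handled by finding and removing them, as in dynamic traitor tracing \cite{FT}. Each culprit can then cause a disruption before being caught. Our bounds can be far below $t$, and our designers do not try to identify the rebels. They learn how many reliable agents there are in a few groups, and they build every division of labour out of those groups. Assigning workers to tasks under changing demands is also studied in \cite{BKPTW}, where the cost is the number of reassignments.

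We borrow several tools. The use of Hall's theorem comes from \cite{PDK}, which relates it to \cite{BFH}. Counting failures over an unbounded run is the mistake-bound model of \cite{Lit}. Cutting planes were used for such learning in \cite{MT}, and for search by trial and error in \cite{BCZ}. A fixed point theorem is used to select a balanced query in \cite{CLY}. The particular difficulty here is that the groups themselves must be found, since the rebels may occupy all the small ones.

Section~\ref{sec:back} recalls the framework of \cite{PDK} and the cutting-plane method. Section~\ref{sec:main} defines implementations of a norm, proves the upper bounds, derives a consequence for norm synthesis and proves the lower bounds. Section~\ref{sec:concl} concludes.

\section{Formal Background}\label{sec:back}

We write $[n]=\{1,\dots,n\}$. For a vector $x$ and a set $J$ of indices, $x(J)=\sum_{i\in J}x_i$. The logarithm $\log$ has base $2$, and all constants in asymptotic notation are absolute.

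\subsection{Anonymity}

\begin{definition}[\cite{PDK}]
A \acro{1rcgs} is a tuple $R=\langle\Ag,Q,\Pi,\pi,\act,\delta\rangle$. Here $\Ag=[n]$ is the set of agents, $Q$ is a finite set of states, and $\pi:Q\to2^\Pi$ labels states with propositions. The actions at $q$ are the elements of $[\act_q]$. A \emph{profile} at $q$ is a vector $F\in\mathbb N^{[\act_q]}$ with sum $n$, and $\delta(q,F)\in Q$ is its successor state.
\end{definition}

The entry $F_\alpha$ counts the agents who perform $\alpha$. A \emph{play} is a sequence $q_0F_0q_1F_1\ldots$ with $q_{j+1}=\delta(q_j,F_j)$. A \emph{history} is a finite prefix of a play that ends in a state.

\subsection{Normative systems}

A normative system $\eta$ gives each agent $a$, at each state $q$, a set $\eta(q,a)\subsetneq[\act_q]$ of forbidden actions. We call the permitted set $[\act_q]\setminus\eta(q,a)$ the \emph{licence} of $a$ at $q$.

Fix a non-empty coalition $A$. We write $P^\eta_A(q)$ for the set of profiles that can arise at $q$ when all members of $A$ respect their licences. In \cite{PDK} this set is written $P^\eta_A(q,\Ag)$. The plays whose profiles all lie in these sets are the plays under $A$-compliance. In the logic \acro{nchatl} of \cite{PDK}, their properties are expressed by formulas $\langle A\rangle\langle\!\langle\emptyset\rangle\!\rangle\psi$.

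When a state $q$ is understood, $L_1,\dots,L_s$ are the distinct licences held there by members of $A$, and $x_i$ is the number of members who hold $L_i$. Let $r$ be the maximum of $s$ over all states. We assume $r\ge2$, since otherwise all agents can simply be given the same licence. Note that $r\le n$, and that $r<2^k$ if there are at most $k$ actions per state.

The norm is \emph{laminar} if, at each state, any two of these licences are nested or disjoint. This covers all norms that prescribe a single action to each agent, and all norms on two actions. In the laminar case we number the licences in a depth-first order of the inclusion forest. Each set $\{i: L_i\subseteq L_j\}$ is then an interval of $[s]$.

\subsection{Cutting planes}

We use Vaidya's method \cite{Vai} in the following form.

\begin{proposition}\label{prop:cut}
Consider a box in $\mathbb R^D$ with sides of length between $1$ and $\Delta$, and let $0<\gamma<1$. There is a deterministic algorithm that proposes points and, after each proposal, receives a half-space that does not contain the proposed point. It stops after $O(D\log(2D\Delta/\gamma))$ proposals. When it stops, no cube of side $\gamma$ inside the box is contained in all the half-spaces received. On rational data it runs in polynomial time.
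\end{proposition}

\section{Implementing norms among unknown rebels}\label{sec:main}

Fix $R$, $\eta$ and $A$. Put
\[
\sigma=\begin{cases}0&\text{if the norm is laminar,}\\ r-1&\text{otherwise,}\end{cases}
\qquad m=|A|+\sigma,\qquad t=n-m,
\]
and assume $t\ge1$. We will suppose that some unknown $m$ agents comply.

\begin{definition}
An \emph{implementation} of $(\eta,A)$ maps each history to a partition $(S_1,\dots,S_s)$ of $\Ag$, with one class for each licence at the last state. Classes may be empty. The agents in $S_i$ receive the licence $L_i$.

For $H\subseteq\Ag$, a play is \emph{$H$-compliant} if each of its profiles arises from a choice of actions in which all members of $H$ respect the licences they have received. Step $j$ of a play is a \emph{breach} if $F_j\notin P^\eta_A(q_j)$.
\end{definition}

We call the members of $H$ \emph{loyal} and the other agents \emph{rebels}, and we write $S_J=\bigcup_{i\in J}S_i$. If $|H|>m$, an $H$-compliant play is also compliant for any $m$ members of $H$. So in proofs we take $|H|=m$.

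A \emph{randomized} implementation may also draw lots. The set $H$ is fixed before play begins. All choices of actions, including those that loyal agents make within their licences, are made by an adversary. The adversary knows $H$, the current partition and all earlier draws.

Between breaches, and after the last one, the system behaves as it could have done with $A$ complying. A breach may lead to any successor state, so its harm depends on the structure. Corollary~\ref{cor:syn} treats objectives from which the system can recover.

\subsection{Example}

Suppose that $1000$ agents repeatedly choose between two tasks, and that each task needs $400$ of them. If a known coalition of $800$ complies, a norm that sends half of it to each task tolerates $200$ rebels. No fixed norm does this when the rebels are unknown. Under any such norm, one task is compulsory for at most $500$ agents, and $101$ rebels suffice to defeat it in every round.

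An implementation can send agents $1,\dots,c$ to the first task and the others to the second. For some $c^*\in[400,600]$, both groups contain exactly $400$ loyal agents. A shortage in the first task shows that $c^*>c$, and a shortage in the second shows that $c^*<c$. Binary search therefore tolerates all $200$ rebels with at most seven breaches.

If the required numbers vary with the state, a separate search at each state costs a factor $|Q|$. To avoid this, we divide the agents into groups of geometrically growing size, which can be combined like coins to meet any requirement. Every breach, at whatever state, then gives a linear inequality about the numbers of loyal agents in these groups.

\subsection{What a breach reveals}

In \cite{PDK}, Hall's theorem \cite{Hall} is used to recognize the profiles in $P^\eta_A(q)$. We use it to extract information from the other profiles.

\begin{lemma}\label{lem:hall}
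From the profile of a breach one can compute, in polynomial time, a set $J\subseteq[s]$ such that every $H$ for which the play is $H$-compliant satisfies
\begin{equation}\label{eq:evidence}
|H\cap S_J|\le x(J)-1.
\end{equation}
If the norm is laminar, $J$ can be taken to be an interval.
\end{lemma}

\begin{proof}
Let $F$ be the profile, and make $F_\alpha$ copies of each action $\alpha$. Then $F\in P^\eta_A(q)$ if and only if the members of $A$ can be matched to distinct copies of actions that $\eta$ permits them. As this fails, a matching algorithm finds a subset of $A$ that violates Hall's condition. Let $J$ be the set of indices of its licences. Then
\begin{equation}\label{eq:hall}
F\Big(\bigcup_{i\in J}L_i\Big)\le x(J)-1.
\end{equation}
Every loyal member of $S_J$ is counted on the left, which gives \eqref{eq:evidence}.

In the laminar case, the union in \eqref{eq:hall} is the disjoint union of its maximal licences $L_j$. The corresponding intervals $J_j=\{i:L_i\subseteq L_j\}$ cover $J$. If $F(L_j)\ge x(J_j)$ held for all of them, summing would contradict \eqref{eq:hall}. So one of these intervals satisfies \eqref{eq:hall} in place of $J$. \qed
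\end{proof}

Now let the agents be divided into an ordered list of \emph{cells}. A \emph{weighting} $w$ gives each cell $B$ a real number $w_B\ge0$, to be read as a guess at $|H\cap B|$. For a union $S$ of cells, $w(S)$ is their total weight.

\begin{definition}
A weighting is \emph{fine} if, for every cell $B$ with $w_B>1$, the cells before $B$ have total weight at least $rw_B$.
\end{definition}

\begin{lemma}\label{lem:round}
Let $w$ be fine, let $s\le r$, and let $z_1,\dots,z_s\ge0$ have sum $w(\Ag)$. The cells can be distributed in polynomial time into classes $S_1,\dots,S_s$ such that
\[
w(S_J)\ge z(J)-1+1/r\qquad\text{for every interval }J\subseteq[s].
\]
\end{lemma}

\begin{proof}
Give class $i$ the capacity $z_i$. First place the cells of weight greater than $1$, from last to first. When $B$ is reached, the unused capacities sum to the weight of the unplaced cells, which is at least $rw_B$. So some class has room for $B$.

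Let $z'_i\ge0$ be the capacities that remain, and put $Z_i=z'_1+\dots+z'_i$. List the $h$ remaining cells, and let $0=p_0\le\dots\le p_h=Z_s$ be the partial sums of their weights. Consecutive partial sums differ by at most $1$. For $i\in[s]$, let $g_i\in[0,1)$ be the distance from $Z_i$ to the least partial sum that is at least $Z_i$.

The $g_i$ take at most $r$ values, and $g_s=0$. Hence one of these values, $\theta$, satisfies $\theta+1/r\le1$ and has no $g_i$ in $(\theta,\theta+1/r)$. For $i\in[s]$, let $b_i$ be the largest index with $p_{b_i}\le Z_i+\theta$, and put $e_i=p_{b_i}-Z_i$. Put also $b_0=e_0=0$. Then $b_0\le\dots\le b_s=h$.

If $g_i\le\theta$, then $0\le e_i\le\theta$. Otherwise $p_{b_i+1}=Z_i+g_i$, so $e_i\ge g_i-1\ge\theta+1/r-1$. Thus all $e_i$ lie in $[\theta+1/r-1,\theta]$.

Give the cells numbered $b_{i-1}+1,\dots,b_i$ to class $i$. For $J=\{i,\dots,j\}$ we obtain $w(S_J)-z(J)=e_j-e_{i-1}\ge1/r-1$. \qed
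\end{proof}

Call $w$ \emph{usable} if it is fine and $w(\Ag)\ge m-1/(4r)$. To \emph{follow} a usable $w$ is to choose, at each state, the partition that Lemma~\ref{lem:round} gives for
\[
z_i=(x_i+\sigma/s)\,w(\Ag)/m.
\]

\begin{lemma}\label{lem:margin}
If a breach occurs while a usable $w$ is followed, the set $J$ of Lemma~\ref{lem:hall} satisfies $w(S_J)\ge x(J)-1+3/(4r)$.
\end{lemma}

\begin{proof}
Since $x(J)+|J|\sigma/s\le m$, we have $z(J)\ge x(J)+|J|\sigma/s-1/(4r)$. In the laminar case $J$ is an interval, and Lemma~\ref{lem:round} gives the claim. Otherwise $\sigma/s\ge1-1/r$. Applying Lemma~\ref{lem:round} to each element of $J$ gives
\[
w(S_J)\ge z(J)-|J|(1-1/r)\ge x(J)-1/(4r),
\]
which is at least the claimed bound. \qed
\end{proof}

\subsection{Searching for a weighting}

Lemmas~\ref{lem:hall} and~\ref{lem:margin} show that a breach separates our guess from the truth. This lets us search a convex set of usable weightings by cutting planes.

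\begin{definition}
A \emph{frame} consists of an ordered list of cells, integer lower and upper bounds on the weight of each cell, and a compact convex set $G$ of usable weightings within these bounds. A cell is \emph{free} if its bounds differ. We write $D\ge1$ for the number of free cells, and $\Delta$ for the largest difference between the bounds of a cell.

A weighting $w\in G$ is \emph{deep} if $G$ contains every weighting $v$ within the bounds for which $\sum_B|v_B-w_B|\le1/(16r)$.
\end{definition}

A \emph{stage} is a run of Algorithm~\ref{alg:stage} on a frame. It lasts forever if some weighting is followed without a breach.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE start the method of Proposition~\ref{prop:cut} on the free weights, with $\gamma=1/(16rD)$
\WHILE{the method has not stopped}
\STATE let $w$ be its proposal
\IF{$w\notin G$}
\STATE answer with a half-space that contains $G$ but not $w$
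\ELSE
\STATE follow $w$ until a breach occurs, and compute $J$ by Lemma~\ref{lem:hall}
\STATE record the inequality $v(S_J)\le x(J)-1$
\STATE if $S_J$ contains no free cell, end the stage
\STATE otherwise, answer with the half-space $\{v: v(S_J)\le x(J)-1+1/(2r)\}$
\ENDIF
\ENDWHILE
\end{algorithmic}
\caption{\texttt{stage} algorithm}\label{alg:stage}
\end{algorithm}

\begin{lemma}\label{lem:stage}
A stage contains $O(D\log(rD\Delta))$ breaches. If it ends, no deep weighting satisfies all the inequalities that it has recorded.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:margin}, each answer excludes the proposal. There is at most one breach per proposal, so the first claim follows from Proposition~\ref{prop:cut}.

Suppose that a deep $w^*$ satisfies the recorded inequalities. Then $w^*(S_J)<w(S_J)$ at every breach, so $S_J$ always contains a free cell. Let each free coordinate of $w^*$ move by up to $\gamma$ towards its more distant bound. This gives a cube of side $\gamma$ within the bounds, whose points have $\ell_1$-distance at most $1/(16r)$ from $w^*$. The cube lies in $G$ and in every half-space given as an answer. By Proposition~\ref{prop:cut}, the method has not stopped. \qed
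\end{proof}

\subsection{Tractable implementation}

The true weighting $w_B=|H\cap B|$ satisfies every recorded inequality. So a stage never ends if the true weighting is deep in its frame. When $t\le n/2$, drawing a single agent by lot gives such a frame with constant probability.

Arrange the agents in a circle. An agent $a$ determines a linear order, in which we start at $a$ and go once around. Put $c_0=\lfloor n/(8t)\rfloor$. Call $a$ a \emph{good start} if, in this order, the first $c_0$ agents are loyal and more than a third of every non-empty initial segment is loyal. The next proof is a variant of the cycle lemma of Dvoretzky and Motzkin \cite{DM}.

\begin{lemma}\label{lem:cycle}
If $t\le n/2$, at least $n/8$ agents are good starts.
\end{lemma}

\begin{proof}
Score $2$ for a loyal agent and $-1$ for a rebel, and repeat the scores periodically in both directions. Let $\Phi(j)$, for $j\in\mathbb Z$, be the partial sums. Then $\Phi(j+n)=\Phi(j)+\tau$, where $\tau=2m-t\ge n/2$.

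For an integer $y$, let $j(y)$ be the last index with $\Phi(j)\le y$. Every segment that starts at position $j(y)+1$ has positive score, so more than a third of it is loyal. We have $j(y+\tau)=j(y)+n$. Moreover, $j(y)=j$ implies $y\in\{\Phi(j),\Phi(j)+1\}$, because no score exceeds $2$. Hence $j(1),\dots,j(\tau)$ take at least $\tau/2\ge n/4$ values modulo $n$.

Finally, at most $c_0t\le n/8$ starts have a rebel among their first $c_0$ agents. \qed
\end{proof}

The \emph{frame of $a$} is defined using the order that starts at $a$. The first $c_0$ agents are singleton cells, each with its weight fixed at $1$. For $i\ge1$ put
\[
c_i=\min\big\{n,\ c_{i-1}+\max\{1,\lfloor c_{i-1}/(4r)\rfloor\}\big\},
\]
stopping at the first $D$ with $c_D=n$. The free cell $B_i$ consists of the agents in positions $c_{i-1}+1,\dots,c_i$. Its bounds are $\max\{0,|B_i|-t\}$ and $|B_i|$. The set $G$ consists of the weightings within the bounds that have total weight at least $m-1/(4r)$ and that give the first $c_i$ agents weight at least $c_i/4$, for every $i$.

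These weightings are fine. Indeed, if $w_{B_i}>1$ then $|B_i|\ge2$, and so $rw_{B_i}\le r|B_i|\le c_{i-1}/4$. Our first main result follows.

\begin{theorem}\label{thm:rand}
Let $m=|A|$ if the norm is laminar and $m=|A|+r-1$ otherwise, and suppose that $t=n-m$ satisfies $1\le t\le n/2$. There are a randomized implementation, using polynomial time per step, and a number
\[
T=O\big(r\log(2t)\log(rt)\big)
\]
with the following property. For every fixed set of at least $m$ loyal agents, every adversary and every integer $j\ge1$, the probability of more than $jT$ breaches in the entire play is at most $(7/8)^j$. The expected number of breaches is at most $8T$.
\end{theorem}

\begin{proof}
Draw an agent uniformly at random and run a stage on its frame. Whenever a stage ends, draw again.

We have $c_1>n/(8t)$, and $c_i\ge(1+1/(8r))c_{i-1}$ for $i<D$. Hence $D=O(r\log(2t))$. As $\Delta\le t$, Lemma~\ref{lem:stage} bounds the number of breaches in a stage by a number $T$ of the stated size.

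Suppose that the agent drawn is a good start. The true weighting then respects the bounds, has total $m$, and gives the first $c_i$ agents weight more than $c_i/3$ for all $i\ge1$. Since $1/(16r)\le c_i/12$, it is deep, and the stage never ends. By Lemma~\ref{lem:cycle}, each draw is good with probability at least $1/8$, whatever happened earlier. This gives both bounds.

As for time, $G$ is given by polynomially many linear inequalities. The weighting $w_B=|B|$ is deep in every frame, so no stage ends before it has seen a breach. At most one new stage therefore begins between two steps of the play. \qed
\end{proof}

\subsection{Deterministic implementation}

Robustness in the sense of \cite{AHW} asks for one norm that works against every set of rebels. A deterministic implementation of this kind cannot count on a lucky frame, since the rebels may be just the agents in its small cells. We will instead choose frames whose failure rules out a large share of the remaining possibilities. The argument works for every $t<n$.

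Let agent $a$ occupy the real interval $[a-1,a]$. Given $u:\Ag\to\mathbb R_{\ge0}$, spread $u(a)$ uniformly over this interval, and let $M_u(c)$ be the mass of $[0,c]$. We identify sets of agents with their indicator functions. For real \emph{cuts} $0=c_0\le\dots\le c_d=n$, put
\[
y_i(u)=M_u(c_i)-M_u(c_{i-1}),\qquad y(u)=(y_1(u),\dots,y_d(u)).
\]

There can be exponentially many loyal sets, so we measure progress on coarse descriptions of them. Let $\varepsilon=1/(28r)$. Define ranks $\nu_0=0$ and
\[
\nu_j=\min\big\{m,\ \nu_{j-1}+\max\{1,\lfloor\varepsilon\nu_{j-1}\rfloor\}\big\},
\]
stopping at the first $N$ with $\nu_N=m$. Then $N=O(r\log n)$. The \emph{sketch} of a set $H'=\{a_1<\dots<a_m\}$ is the function that gives $a_{\nu_j}$ the weight $\nu_j-\nu_{j-1}$ for each $j\in[N]$, and gives all other agents weight $0$.

\begin{lemma}\label{lem:sketch}
There are at most $(t+1)^N$ sketches. If $e$ is the sketch of $H'$, then $|M_{H'}(c)-M_e(c)|\le\varepsilon M_e(c)$ for all $c\in[0,n]$.
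\end{lemma}

\begin{proof}
The count follows from $\nu\le a_\nu\le\nu+t$. Put $a_0=0$. For $c\in[a_{\nu_{j-1}},a_{\nu_j}]$, both masses lie in $[\nu_{j-1},\nu_j]$. They coincide if $\nu_j-\nu_{j-1}=1$. Otherwise they differ by at most $\varepsilon\nu_{j-1}\le\varepsilon M_e(c)$. For $c\ge a_m$, both equal $m$. \qed
\end{proof}

The next lemma places the cuts so that a prescribed vector becomes a centre point, in the sense of Rado \cite{Rado}, of what the sketches predict.

\begin{lemma}\label{lem:centre}
Let $E$ be a non-empty set of sketches, let $d\ge2$, and let $W\in\mathbb R^d$ have positive entries with sum $m$. There are cuts such that $W$ lies in the convex hull of $\{y(e):e\in E'\}$ for every $E'\subseteq E$ with $|E'|>(1-1/d)|E|$.
\end{lemma}

\begin{proof}
Let $\Sigma_b$ be the simplex of non-negative vectors in $\mathbb R^d$ with sum $b$. Describe the cuts by the vector $\ell\in\Sigma_n$ of lengths $c_i-c_{i-1}$. Each $y(e)$ lies in $\Sigma_m$ and depends continuously on $\ell$.

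Let $C(\ell)$ be the intersection of the convex hulls in the statement. Any $d$ of the sets $E'$ have a common element, and $\Sigma_m$ has dimension $d-1$. So $C(\ell)$ is non-empty by Helly's theorem. It is also convex, and the map $C$ has a closed graph.

Apply Kakutani's fixed point theorem to the following map on $\Sigma_n\times\Sigma_m$:
\[
(\ell,z)\ \longmapsto\ \Big(\operatorname*{arg\,max}_{\ell'\in\Sigma_n}\ \sum_i\ell'_i(W_i-z_i)\Big)\times C(\ell).
\]
Let $(\ell,z)$ be a fixed point, and suppose $z\ne W$. Then $z_i>W_i$ and $z_j<W_j$ for some $i$ and $j$. Maximality of $\ell$ gives $\ell_i=0$. Hence $y_i(e)=0$ for every $e$, and so $z_i=0$, a contradiction. Thus $W=z\in C(\ell)$. \qed
\end{proof}

We apply the lemma to one particular $W$. Write $V_i=W_1+\dots+W_i$. First put $W_i=\max\{1/2,\,V_{i-1}/(3r)\}$, stopping at the first $d$ with $V_d\ge m$. Then $2\le d=O(r\log n)$ and $V_d<2m$. Now rescale $W$ to have sum $m$. After rescaling, every $i$ satisfies
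\begin{equation}\label{eq:W}
W_i>\tfrac14,\qquad V_{i-1}\le3rW_i,\qquad V_{i-1}=3rW_i\ \text{ if } W_i>\tfrac12 .
\end{equation}

The \emph{frame of $E$} is defined as follows. Take the cuts of Lemma~\ref{lem:centre}, and divide $[0,n]$ into cells at all the points $\lfloor c_i\rfloor$ and $\lceil c_i\rceil$. Order the cells from left to right. There are at most $2d$ of them, and a cell with a cut in its interior consists of a single agent. The bounds of $B$ are $0$ and $|B|$. For a weighting $w$, define $y(w)$ by spreading $w_B$ uniformly over $B$. Let $G$ consist of the weightings within the bounds that satisfy
\[
w(\Ag)\ge m-1/(4r)\qquad\text{and}\qquad|y_i(w)-W_i|\le W_i/2\ \text{ for all } i.
\]

These weightings are fine. A cell with $w_B>1$ has at least two agents, so it lies within some $[c_{i-1},c_i]$. Then $y_i(w)>1$, and hence $W_i>1/2$. By \eqref{eq:W},
\[
rw_B\le\tfrac32rW_i=\tfrac12V_{i-1}\le y_1(w)+\dots+y_{i-1}(w),
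\]
and the last sum is at most the weight of the cells before $B$.

\begin{theorem}\label{thm:det}
Let $m=|A|$ if the norm is laminar and $m=|A|+r-1$ otherwise, and suppose $t=n-m\ge1$. There is a deterministic implementation under which, for every $H$ with $|H|\ge m$, every $H$-compliant play has
\[
O\big(r^3\log^4n\,\log(2t)\big)
\]
breaches.
\end{theorem}

\begin{proof}
Call a set of $m$ agents a \emph{candidate} if it satisfies \eqref{eq:evidence} for all breaches so far. The true $H$ is always a candidate. The implementation takes the set $E$ of sketches of the current candidates, runs a stage on the frame of $E$, and repeats if the stage ends.

Suppose that a stage ends, and let $E'\subseteq E$ be the set of sketches of the remaining candidates. We claim that $|E'|\le(1-1/d)|E|$. If not, Lemma~\ref{lem:centre} gives a convex combination $W=\sum_{e\in E'}\lambda_e\,y(e)$. For each $e\in E'$ choose a remaining candidate $H_e$ with sketch $e$, and put $u=\sum_e\lambda_eH_e$. By Lemma~\ref{lem:sketch},
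\[
|M_u(c_i)-V_i|\le\varepsilon\sum_e\lambda_eM_e(c_i)=\varepsilon V_i .
\]
Together with \eqref{eq:W}, this gives
\[
|y_i(u)-W_i|\le\varepsilon(V_i+V_{i-1})\le\varepsilon(6r+1)W_i\le W_i/4 .
\]

Let $w_B=\sum_{a\in B}u(a)$. This weighting respects the bounds and has total $m$. Also $y(w)=y(u)$, since only singleton cells have a cut in their interior. A change in $w$ of $\ell_1$-size at most $1/(16r)$ changes each $y_i(w)$ by less than $W_i/4$. So $w$ is deep. But $w$ is a convex combination of the weightings of remaining candidates, and hence satisfies all recorded inequalities. This contradicts Lemma~\ref{lem:stage} and proves the claim.

Since $E$ is never empty, there are at most $1+dN\ln(t+1)=O(r^2\log^2n\log(2t))$ stages. Each has $D\le2d$ and $\Delta\le n$, and so contains $O(r\log^2n)$ breaches. \qed
\end{proof}

The theorem has a consequence for synthesis. By a \emph{dynamic norm} we mean any map that assigns a non-empty set of permitted actions to each agent after each history. Compliant plays are defined as before.

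\begin{corollary}\label{cor:syn}
Let $R$ have at most $k$ actions per state, let $1\le t<n$, and let $p\in\Pi$. The following are equivalent, where plays may start at any state.
\begin{enumerate}
\item Under some dynamic norm, $p$ fails only finitely often on every play with at most $t$ rebels.
\item Under some normative system, $p$ fails only finitely often on every play in which $A=[n-t]$ complies.
\item Under some dynamic norm, $p$ fails at most $O(|Q|k^3\log^4n\log(2t))$ times on every play with at most $t$ rebels.
\end{enumerate}
For fixed $k$, these conditions are decidable in polynomial time.
\end{corollary}

\begin{proof}
Consider the finite game in which one player chooses the action counts of $n-t$ agents and the opponent completes the profile. The first player wins if $p$ fails finitely often. This is a co-B\"uchi game, so it is solvable in polynomial time, and a single memoryless strategy wins from all winning states \cite{GTW}.

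Each of (1) and (2) gives the first player a win from every state. Conversely, a memoryless strategy that wins from every state gives a normative system as in (2) whose licences are singletons. This proves that (1) implies (2), and that (2) is decidable as claimed.

That normative system is laminar, with $r\le k$, so we may implement it by Theorem~\ref{thm:det}. In a stretch of play without breaches, no state that falsifies $p$ occurs twice. Otherwise the cycle between the occurrences could be repeated forever with $A$ complying. So a play with $b$ breaches falsifies $p$ at most $(b+1)|Q|$ times, which gives (3). Clearly (3) implies (1). \qed
\end{proof}

\subsection{Lower bounds}

We use two kinds of norms. In each, the adversary can cause a breach while revealing very little.

\emph{Shared licences.} There are $r+1$ actions, and $L_i=\{i,r+1\}$. Suppose $J\subsetneq[r]$ satisfies $|H\cap S_J|<x(J)$. The adversary can then \emph{signal $J$} as follows. Exactly $\min\{|S_J|,x(J)-1\}$ members of $S_J$, including all loyal ones, perform action $r+1$. The other members of $S_J$ perform the least action in $[r]\setminus J$. For $i\notin J$, the members of $S_i$ perform $i$.

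\emph{Singleton licences.} There are $r$ actions, and $L_i=\{i\}$. Suppose $|H\cap S_i|<x_i$. The adversary can then \emph{signal $\{i\}$}. Exactly $\min\{|S_i|,x_i-1\}$ members of $S_i$, including all loyal ones, perform $i$. The other members of $S_i$ perform the least other action, and everyone else obeys.

In both cases a signal is a breach, and its profile is determined by the partition and the set signalled.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $t_0$ such that the following holds for all $t\ge t_0$, $n\ge2t$ and $2\le r\le t^{1/8}$. There are $R$, $\eta$ and $A$ with these parameters and $O(\log t)$ states such that every randomized implementation incurs at least $cr\log^2t$ expected breaches, for some set of $m$ loyal agents and some adversary. The same holds with a laminar norm and the bound $cr\log^2t/\log r$.
\end{theorem}

\begin{proof}
Use shared licences for the first claim and singleton licences for the second. Let $|A|=n-t-\sigma$, and put
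\[
K=\lfloor(\log t)/24\rfloor,\qquad X_j=64^j\lceil n/\sqrt t\,\rceil,\qquad g=\lfloor r/2\rfloor .
\]
The states are $q_1,\dots,q_K$ and a sink $q_{K+1}$ without prohibitions. Play starts at $q_1$. At $q_j$, each of $L_1,\dots,L_{r-1}$ is held by $X_j$ members of $A$, and $L_r$ by the rest. This is possible, since $rX_K\le2nt^{-1/8}<|A|$ for large $t$. A breach at $q_j$ leads back to $q_j$. Any other profile leads to $q_{j+1}$.

Choose $H$ uniformly among the sets of size $m$. By averaging, it suffices to prove the bound for deterministic implementations against this random $H$.

\smallskip\noindent\emph{The adversary.} At $q_j$, call a class $S_i$ with $i<r$ \emph{accurate} if
\[
X_j\le|H\cap S_i|\le X_j+\sigma .
\]
With shared licences, the adversary \emph{passes} if at least $g$ classes are accurate, by letting everyone perform action $r+1$. Otherwise at least $r-g\ge r/2$ of the classes $S_1,\dots,S_{r-1}$ are inaccurate, and it picks one such $S_i$ uniformly at random. If $S_i$ has too few loyal agents, it signals $\{i\}$. If $S_i$ has too many, it signals $J=[r]\setminus\{i\}$. This is possible because $|H\cap S_J|<m-X_j-\sigma=x(J)$.

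With singleton licences, the adversary signals $\{i\}$ for the least $i$ with $|H\cap S_i|<x_i$. If there is no such $i$, it passes by letting everyone obey. In that case $S_1,\dots,S_{r-1}$ are all accurate, since $|H|=x([r])$.

A pass is not a breach. A \emph{transcript} is a finite sequence of signals and passes that ends with its $K$-th pass. It determines all the profiles and all the partitions up to that point. A given transcript can occur only if, at each of its passes, at least $g$ classes are accurate.

\smallskip\noindent\emph{Accuracy is unlikely.} For each level $j\in[K]$, fix $g$ disjoint sets of agents. Suppose for the moment that agents rebel independently, each with probability $\rho=t/n\le1/2$. We claim that the probability that all $gK$ sets are accurate at their levels is at most $t^{-gK/20}$.

A set at level $j$ with fewer than $X_j$ agents is never accurate. A set with more than $8X_j$ agents has at least $4X_j$ loyal members in expectation, while $X_j+\sigma\le2X_j$. By Chernoff's bound, it is accurate with probability at most $e^{-X_j/2}\le e^{-\sqrt t/2}$. For large $t$ this is below $t^{-gK/20}$. So we may assume that every set at level $j$ has between $X_j$ and $8X_j$ agents.

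The sets at levels below $j$ then cover at most $8gX_j/63$ agents. At most $16g/63$ of the sets at level $j$ contain more than $X_j/2$ of these agents. Hence at least $g/2$ of the sets at level $j$ contain at least $X_j/2$ new agents each.

Condition on the status of all agents in sets at lower levels. The numbers of rebels in these new parts are independent binomial variables, each of variance at least $X_j\rho/4\ge\sqrt t/4$. Each therefore takes any given value with probability $O(t^{-1/4})$. Accuracy allows at most $\sigma+1\le t^{1/8}$ values, so for large $t$ it has probability at most $t^{-1/10}$. Multiplying over these sets and over the levels proves the claim.

The probability of exactly $t$ rebels is at least $1/\sqrt{8t}$, by the standard binomial estimate. Conditioning on this event gives the uniform $H$. There are at most $2^{rK}$ ways to select the accurate classes at the passes. So the probability, over $H$, that a given transcript can occur is at most
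\[
\beta=2^{rK}\sqrt{8t}\;t^{-gK/20}.
\]

\smallskip\noindent\emph{Counting transcripts.} With shared licences there are at most $2^{b+K}(2r)^b$ transcripts with $b$ signals. For any $H$, each of them occurs with probability at most $(2/r)^b$. With singleton licences there are at most $2^{b+K}r^b$ such transcripts. Put $\kappa=4$ in the first case and $\kappa=r$ in the second. The probability of exactly $b$ breaches is then at most $2^K(2\kappa)^b\beta$.

Let $b_0=gK\log t/(40\log(2\kappa))$. Since $r+1\le4g$, the probability of at most $b_0$ breaches is at most
\[
2\cdot2^K\,t^{gK/40}\beta\ \le\ 2\sqrt{8t}\,\big(16\,t^{-1/40}\big)^{gK},
\]
which is at most $1/2$ for large $t$. The expected number of breaches is thus at least $b_0/2=\Omega(r\log^2t/\log\kappa)$. \qed
\end{proof}

Finally, we show that three features of the upper bounds cannot simply be dropped: the dependence on $n$ in Theorem~\ref{thm:det}, the observation of profiles, and the additional agents for non-laminar norms.

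\begin{proposition}\label{prop:nec}
\begin{enumerate}
\item With two singleton licences, every deterministic implementation can be forced to incur $\min\{t,\lfloor\log_3(n/t)\rfloor-2\}$ breaches on a suitable structure.
\item With two singleton licences, $t$ even and $n=2t$, every randomized implementation that observes only states can be forced to incur $\Omega(\sqrt t)$ expected breaches on a suitable structure.
\item Let $4$ divide $r$, and suppose that only $|A|$ agents are loyal. With $r$ shared licences and $n=3r/2$, every randomized implementation can be forced to incur $\Omega((3/2)^{r/4})$ expected breaches on a suitable structure.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $K$ be the stated number, which we may assume is positive. The play visits $q_1,\dots,q_K$ whatever the profiles are. At $q_j$ we have $x_1=3^jt$ and $x_2=m-x_1$. We label agents as loyal or rebel as the play proceeds.

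If $|S_1|<x_1$, signal $\{1\}$. If $|S_1|>x_1+t$, signal $\{2\}$. These signals are available for every $H$ of size $m$. Otherwise $S_1$ has an unlabelled member, since at most $\sum_{i<j}(3^i+1)t<3^jt$ agents have been labelled. Label its unlabelled members loyal, except that one becomes a rebel if this is needed to make the loyal count differ from $x_1$. Signal $\{1\}$ if the count is smaller, and $\{2\}$ if it is larger.

At the end, at most $K\le t$ agents are labelled as rebels, and fewer than $3^{K+1}t\le m$ are labelled at all. So the labels extend to a set $H$ of size $m$, for which the play is $H$-compliant.

For (2) and (3), use one state that loops on a breach and otherwise leads to a sink. Choose $H$ uniformly among the sets of size $|A|$. Again it suffices to consider deterministic implementations.

(2) Let $x_1=x_2=t/2$. The adversary signals unless $|H\cap S_1|=t/2$. Until that happens, the implementation tries a fixed sequence of partitions. A partition with $|S_1|=a$ succeeds with probability $\binom{a}{t/2}\binom{2t-a}{t/2}/\binom{2t}{t}=O(t^{-1/2})$. The claim follows by a union bound.

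(3) Let $x_i=1$ for all $i$, so that $|A|=r$. Every partition has at least $r/4$ classes with at most one agent. Let $J$ index the first $r/4$ of them, and let the adversary signal $J$ whenever it can. Since $J$ depends only on the partition, the implementation again tries a fixed sequence of partitions. The signal is unavailable only if $S_J$ consists of $r/4$ loyal agents, which has probability at most $(2/3)^{r/4}$. A union bound completes the proof. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

Norms bring the identities of agents back into anonymous game structures, and with them the need to know who complies. We have shown that a designer who observes the action counts can do without this knowledge. A norm can be designed and verified for one convenient coalition, by the methods of \cite{PDK}, and then implemented for any fixed unknown coalition of the same size, with $r-1$ more agents if the norm is not laminar. For a fixed number of actions, only polylogarithmically many steps of the whole play are affected.

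For randomized implementations with large $t\le n/2$ and $2\le r\le t^{1/8}$, the worst-case expected number of breaches is $\Theta(r\log^2t)$. For laminar norms, our bounds leave a factor $\log r$ open. For deterministic implementations, we have not determined the optimal power of the logarithm. Nor do we know whether a polylogarithmic bound can be achieved deterministically in polynomial time.

\end{document}
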